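# Private Membership Aggregation Without Shared Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private membership aggregation (PMA), a user learns how many of $M$ parties hold an element, without learning which ones and without revealing the element. Existing schemes require the parties to set up a common secret. We ask whether the records that the parties happen to have in common can replace it, although no party knows which of its records anyone else holds. We assume one round, honest-but-curious participants, collusion only within parties, and sufficiently long random records that are unknown to the user.

We show that perfectly private counting is then possible exactly when the overlap graph of the parties, on the other elements, is connected. The graph itself can be hidden at arbitrarily small error, with exponential download in general and polynomial download when consecutive parties overlap. Suppose that each party holds each element of a large universe independently with probability $p\le 1/2$. For a fixed number of databases per party and error $1/200$, the optimal download is $(M+\log\frac1p)/p$ bits, up to a factor $O(\log^2M)$. For sums of long finite-field vectors with a public index, we find the constant: as $M\to\infty$, removing the key multiplies the optimal download by exactly $1/p$.

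## I. Introduction

One-round protocols for private computation usually rest on randomness that the parties have agreed on beforehand. Information-theoretic multi-party private set intersection is one example [2]. Another is PMA, introduced by Nomeir, Vithana and Ulukus [1], where a user privately counts the parties that hold an element. The type I schemes of [1] hide each party's contribution with masks that sum to zero. The type II scheme exchanges secret shares among the parties, and the quantum scheme of [3] uses an entangled state. In each case, the parties must be connected by a secret resource before they answer.

The model of [1] contains a second source of common randomness, which its schemes leave unused. Element $k$ comes with a uniformly random message $W_k$, which we call its *record*, and every party that holds $k$ stores the same $W_k$. Can these records replace the masks?

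The difficulty is that nobody knows the overlaps. Suppose that three parties hold $\{a,b\}$, $\{b,c\}$ and $\{c,d\}$. The records $W_b,W_c$ would give zero-sum masks, but the first party cannot tell whether to use $W_a$ or $W_b$. For independent random sets, two parties cannot even agree reliably on one unbiased bit without communicating [4]. Moreover, the overlaps are part of the data that symmetric PMA (SPMA) must protect.

The closest earlier result is due to Zhao and Sun [5]. They show that secure summation with groupwise keys is feasible exactly when the key hypergraph is connected. Their hypergraph is public, and the scheme is designed for it. In random key predistribution [6], nodes communicate to discover their common keys. In topology-hiding computation [7], nodes know their neighbors and interact with them. Bavarian, Gavinsky and Ito [8] study simultaneous messages with imperfectly shared randomness, without privacy. We borrow their idea of letting the referee find where the players' randomness agrees.

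In this paper, we show that connectivity remains sufficient when the graph is unknown to everyone, and even when it must stay unknown to the user. We then quantify the cost of not knowing it. The lower bounds come from one observation. A scheme must work for whichever set a party happens to hold. An outsider with one fresh random set of records can therefore stand in for each party in turn, and so recover all the inputs. Since this outsider sees only a fraction $p$ of the records, the answers must be longer by a factor of about $1/p$ than what the outsider gains.

## II. Problem Formulation

There are $M\ge2$ parties with $N$ databases each, and $E\ge2$ elements. Party $i$ has an incidence vector $P_i\in\{0,1\}^E$, which is row $i$ of a matrix $P$. It stores the records $W_k$ with $P_i(k)=1$.

The records are uniform, mutually independent, independent of $P$, and unknown to the user. We assume that each record contains as many independent uniform symbols, from any finite groups, as a scheme needs. We say that $W_k$ *supplies* $w$ if $w$ is a symbol of $W_k$ that is used for nothing else.

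The databases of party $i$ share private randomness $R_i$. A scheme is *keyless* if the $R_i$ are independent of each other and of $(P,W)$, and the parties never communicate with one another.

The user has an index $\theta$ and sends queries $Q$, generated independently of $(P,W,R)$. Each database returns a fixed-length function of its query and of its party's data and randomness. Let $A_i$ denote the answers of party $i$, and let $A=(A_1,\dots,A_M)$. The user's *view* is $V=(Q,A)$. The download cost $D$ is the total length of $A$ in bits, and $\log$ is to base 2.

As in the type I model of [1], the queries to any $T$ databases of a party must be independent of $\theta$. The traffic on any $Y$ links of a party must be independent of $(\theta,P,W)$. We put $\mu=\max(T,Y)$ and assume $N>\mu$.

Let $x$ be column $\theta$ of $P$, and let $P^{-\theta}$ be the other columns. The user computes an estimate $\mathrm{Dec}(V)$ of $\kappa=\sum_i x_i$. The *overlap graph* $G_\theta$ on $[M]$ joins two parties if they hold a common element other than $\theta$.

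- In a **PMA scheme**, for every fixed $\theta$ and $P^{-\theta}$, the distribution of $V$ depends on $x$ only through $\kappa$.
- An **SPMA scheme for a family $\mathcal G$ of graphs** is a PMA scheme with a further property: for each $\theta$, over all $P$ with $G_\theta\in\mathcal G$, the distribution of $V$ depends only on $\kappa$. Its error is the largest error probability over these $\theta$ and $P$.

In the **random model**, the entries of $P^{-\theta}$ are independent Bernoulli$(p)$. A scheme has error $\varepsilon$ in this model if it errs with probability at most $\varepsilon$ for every $\theta$ and $x$.

The schemes of [1] also add arbitrary field elements, so we consider a **vector version** of the random model. Here $x_i\in\mathbb F_q^L$, party $i$ holds $W_\theta$ when $x_i\neq0$, and $\kappa$ is the sum in $\mathbb F_q^L$. To isolate the cost of aggregation, we take $\mu=0$ in this version. Define
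$$d^*(M,p)=\lim_{\varepsilon\to0}\ \inf\frac{D}{L\log q},$$
where the infimum is over $L$, $E$ and keyless PMA schemes of error $\varepsilon$. With shared zero-sum masks, the optimal normalized download is $M$ [5, Theorem 1].

## III. Main Results

**Theorem 1.** There is a keyless PMA scheme with $D=O((\mu+1)M^2E\log M)$ that makes no error whenever $G_\theta$ is connected. Conversely, fix any $P^{-\theta}$ for which $G_\theta$ is disconnected. Then, in every keyless PMA scheme, $V$ has the same distribution for $x=0$ as for $x=e_1=(1,0,\dots,0)$.

**Theorem 2.** For every $\varepsilon\in(0,1/2)$, there is a keyless SPMA scheme of error at most $\varepsilon$ for each of the following families.

1. All connected graphs, with $D\le(\mu+1)2^{O(ME)}\log(1/\varepsilon)$. Whenever $G_\theta$ is disconnected, the view in this scheme has one fixed distribution.
2. All graphs that contain the path $1,2,\dots,M$, with $D=O((\mu+1)ME^2\log(ME/\varepsilon))$.

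**Theorem 3.** Consider the random model with $p\le1/2$ and error $1/200$. There are absolute constants $c,C>0$ such that every keyless PMA scheme satisfies
$$D\ge c\,\frac{M+\log(1/p)}{p}, \tag{1}$$
and, for uniform $x$,
$$I\big(V;(W_k)_{k\ne\theta}\big)\ge \frac{M}{25p}. \tag{2}$$
If $E\ge C\log M/(p\min(1,pM))$, there is a keyless PMA scheme with
$$D\le C(\mu+1)\log M\cdot\frac{M\log M+\log(1/p)}{p}. \tag{3}$$

**Theorem 4.** In the vector version, for every $q$, $M\geq 2$ and $p\in(0,1)$,
$$1+\frac{M-1}{p}\le d^*(M,p)\le\frac{2(M-1)}{p}. \tag{4}$$
For every fixed $p$,
$$\lim_{M\to\infty}\frac{d^*(M,p)}{M}=\frac1p. \tag{5}$$

**Remark 1.** By Theorem 1, the least possible error in the random model lies between $\frac12\mathbb P(G_\theta\text{ is disconnected})$ and $\mathbb P(G_\theta\text{ is disconnected})$.

**Remark 2.** For fixed $M$ and $\mu$, and $E$ as in Theorem 3, the optimal download is $\Theta(\frac1p\log\frac1p)$. The lower bounds hold for every $E$, every $N$ and every record length.

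**Remark 3.** Symmetric privacy in [1] protects both the membership and the record contents of the other elements. Theorem 2 retains the first protection. Inequality (2) shows that the second cannot be retained without keys. The symbols used should therefore be expendable, such as a random salt attached to a record when it is issued. Each query needs fresh symbols.

## IV. Proposed Schemes

All our schemes use two standard reductions.

*Retrieval.* For each $k\in[E]$, party $i$ prepares a fixed-length binary *report* $m_i^k$, computed as if $\theta=k$. The user fetches $m_i^\theta$ by symmetric private information retrieval [9]. Independently for each party, it draws $Q_{i1},\dots,Q_{i,\mu+1}\in\mathbb F_2^E$, uniformly subject to having sum $e_\theta$. Database $j\le\mu+1$ returns
$$\sum_k Q_{ij}(k)\,m_i^k+z_{ij},$$
where the strings $z_{ij}$ come from $R_i$ and are uniform subject to $\sum_j z_{ij}=0$. The download is $\mu+1$ times the total length of the reports for $\theta$. From now on we describe only these reports, which are padded to fixed length where necessary.

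*Splitting.* Take groups of parties that cover $[M]$ and form a connected hypergraph. Each party splits its input into uniformly random additive shares, one for each group that contains it. Each group runs its own summation scheme on these shares, and the user adds the results.

A *pool* is a publicly fixed subset of $[E]\setminus\{\theta\}$.

### A. Proposed Scheme for Keyless PMA

Consider a group of $g$ parties, numbered $1,\dots,g$, with inputs $u_i\in\mathbb Z_{M+1}$. Let $\mathcal Z$ be the group of zero-sum vectors in $\mathbb Z_{M+1}^g$.

*Step 1: Masks.* Each record $W_k$ in the pool supplies $w_k\in\mathcal Z$. Party $i$ privately draws a uniform $r_i\in\mathcal Z$, which is its own proposal for the masks of the whole group.

*Step 2: Reports.* Party $i$ reports $u_i+r_i(i)$. It also reports $(k,\ r_i+w_k)$ for each pool element $k$ that it holds.

*Decoding.* An element common to parties $i$ and $j$ reveals $r_i-r_j$. If the pool connects the group, the user obtains every $r_i-r_1$ and computes
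$$\sum_i\big(u_i+r_i(i)-(r_i-r_1)(i)\big)=\sum_i u_i+\sum_i r_1(i)=\sum_i u_i .$$
Records that nobody else holds do no harm, because they never have to cancel.

For Theorem 1, use the single group $[M]$ and the pool $[E]\setminus\{\theta\}$. Each report has $O(ME\log M)$ bits.

For Theorem 3, set
$$g=\min(M,\lceil1/p\rceil),\qquad n=\Big\lceil\frac{96\ln M}{gp^2}\Big\rceil,\qquad s=\lceil6np\rceil. \tag{6}$$
Cover $[M]$ by $\lceil (M-1)/(g-1)\rceil$ intervals of length $g$, with consecutive intervals intersecting, and apply splitting. Use a pool of $n$ elements. A party that holds more than $s$ of them uses only the first $s$.

### B. Proposed Schemes for Keyless SPMA

The preceding scheme reveals the overlaps. To hide them, each party sends a shuffled list of items. Exactly one choice of an item from each list will be correlated, however many overlaps there are.

**All connected graphs.** Let $\mathcal C$ be the set of values of $P^{-\theta}$ whose overlap graph is connected. Put
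$$n=|\mathcal C|,\qquad t=\lceil M\log n+\log(1/\varepsilon)\rceil,\qquad \Gamma=\mathbb Z_{M+1}\times\mathbb F_2^t.$$

*Step 1: Masks.* For each $C\in\mathcal C$, fix a spanning tree of its overlap graph. For each tree edge $\{i,j\}$, fix an element $k$ with $C_i(k)=C_j(k)=1$. The record $W_k$ supplies $z_{C,ij}=-z_{C,ji}\in\Gamma$.

*Step 2: Reports.* Party $i$ prepares one item for each $C$. If its own row of $P^{-\theta}$ equals $C_i$, it holds the required records, and the item is
$$(x_i,0)+\sum_{j}z_{C,ij},$$
where $j$ runs over its neighbors in the tree. Otherwise, the item is a private uniform element of $\Gamma$. The party reports its $n$ items in a private, uniformly random order.

*Decoding.* The user searches for one item from each list such that their sum has the form $(\hat\kappa,0)$, and outputs $\hat\kappa$.

**Graphs containing the path.** Choose a prime $q$ with $M<q\le2M$. Apply splitting over $\mathbb F_q$ to the pairs $\{i,i+1\}$, with the pool of all $n=E-1$ other elements, renumbered $1,\dots,n$. Let $\mathbb F=\mathbb F_{q^t}$, where $t$ is the least integer with $Mn^2q^{1-t}\le\varepsilon$.

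Consider one pair, with inputs $u,u'$ and incidence vectors $v,v'\in\{0,1\}^n$ on the pool. We use the product masking of Beaver [10] to randomize the result at every common element except the first.

*Step 1: Masks.* Each $W_k$ supplies $\alpha_k,\beta_k\in\mathbb F^n$ and $\gamma_k\in\mathbb F$. The first party privately draws independent uniform $\rho_{kl}\in\mathbb F$. It defines $f_k\in\mathbb F^n$ by $f_k(l)=\rho_{kl}v(l)$ for $l<k$, and $f_k(l)=0$ otherwise.

*Step 2: Reports.* The items of the two parties for element $k$ are, respectively,
$$\big(f_k+\alpha_k,\ \ u-\langle f_k+\alpha_k,\beta_k\rangle+\gamma_k\big),\qquad \big(v'+\beta_k,\ \ u'-\langle\alpha_k,v'\rangle-\gamma_k\big).$$
A party that does not hold $k$ uses a private uniform element of $\mathbb F^{n+1}$ instead. Each party shuffles its $n$ items.

*Decoding.* For items $(y,b)$ and $(y',b')$, let $\Psi=\langle y,y'\rangle+b+b'$. If both parties hold $k$, their items for $k$ give
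$$\Psi=u+u'+\sum_{l<k}\rho_{kl}v(l)v'(l). \tag{7}$$
The user searches for a pair of items with $\Psi\in\mathbb F_q$ and outputs this value.

### C. Proposed Scheme for the Vector Version

Fix $\gamma\in(0,1/2)$. Regard the inputs as elements of $\mathbb F^\ell$, where $\mathbb F$ is a large extension of $\mathbb F_q$. Every party reports its incidence vector on the pool. This cost is negligible, because we let $|\mathbb F|\to\infty$ last.

**Pairs.** Following Körner and Marton [11], both parties use the same linear code. Take a pool of $n'=\lceil \ell/((1-\gamma)p^2)\rceil$ elements and an $[n',\ell]$ Reed–Solomon encoder $c$. Each $W_k$ supplies $w_k\in\mathbb F$. For the first $\lceil(1+\gamma)pn'\rceil$ pool elements $k$ that it holds, the first party reports $c(u)_k+w_k$. The second party likewise reports $c(u')_k-w_k$.

With probability tending to 1 as $\ell\to\infty$, the user sees $c(u+u')$ in at least $\ell$ positions and decodes $u+u'$. The normalized cost is $(1+O(\gamma))\,2/p$. Splitting along a path gives the upper bound in (4).

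**Groups.** To remove the factor 2, we let a group be helped by all $M$ parties. Put $g=\lceil1/\gamma\rceil$. Choose $d$ so large that $a=\lceil(1-\gamma)pd\rceil$ satisfies the first condition below. Then take any $M\ge g^2$ that satisfies the second:
$$g\,\mathbb P(\mathrm{Bin}(d,p)<a)\le\gamma/3,\qquad(1-p^d)^M\le\gamma/3. \tag{8}$$
The pool consists of $n$ disjoint blocks of $d$ elements, and $\ell=a\lfloor(1-\gamma)n\rfloor$. Consider a group $J$ of $g$ parties.

*Step 1: Encoding.* Using $a$ interleaved Reed–Solomon codes, member $j$ encodes its input into $n$ pieces in $\mathbb F^a$. Any $\lfloor(1-\gamma)n\rfloor$ pieces determine the input. Piece $b$ is then encoded as a word $c_{jb}$ of a $[d,a]$ Reed–Solomon code with parity-check matrix $\Phi$. All members use the same codes.

*Step 2: Member reports.* Block $b$ supplies $w_{jb}\in\mathbb F^d$ for each $j\in J$, with one coordinate from each of its records. If member $j$ holds at least $a$ elements of the block, it reports $w_{jb}+c_{jb}$ on the first $a$ of them.

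*Step 3: Helper reports.* A party that holds all of block $b$ can compute
$$\sigma_b=\Big((\Phi w_{jb})_{j\in J},\ \sum_{j\in J}w_{jb}\Big)\in\mathbb F^{\,g(d-a)+d}.$$
Every party $i\in[M]$ reports $s=\lceil(1+\gamma)n/M\rceil$ combinations $\sum_b\lambda_{ilb}\sigma_b$, $l\in[s]$, taken over the blocks that it holds completely. The coefficients are public and generic, as in linear network coding [12].

*Decoding.* The user solves for the $\sigma_b$. The syndrome $\Phi(w_{jb}+c_{jb})=\Phi w_{jb}$ and any $a$ coordinates determine $w_{jb}+c_{jb}$. Adding over $j$ and subtracting $\sum_j w_{jb}$ gives $\sum_j c_{jb}$. The outer code corrects the blocks for which this fails.

For (5), form $\lfloor M/g\rfloor$ disjoint groups. Link one member of each group, and all leftover parties, by a path of pairs. Then apply splitting.

## V. Conclusions

Under type I collusion, overlapping random records can replace the shared masks of PMA exactly when they connect the parties. Nobody has to know or learn the overlaps. The price is a download proportional to $1/p$ and some exposure of the records.

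Three gaps remain. For counts, our bounds differ by a factor $O((\mu+1)\log^2M)$, and the exact constant $1/p$ is proved only for the vector version. For finite $M$, we determine $d^*(M,p)$ only within a factor 2. Finally, we do not know whether an arbitrary connected overlap graph can be hidden with polynomial download.

## VI. Appendix: Proofs

Lemmas 1 and 2 justify the two reductions. Theorem 1 then follows from Lemmas 3 and 7, and Theorem 2 from Lemma 4. Theorem 3 follows from Lemmas 3, 5, 8 and 9, and Theorem 4 from Lemmas 3, 6 and 8.

**Lemma 1.** The retrieval step meets the collusion and eavesdropping requirements. The user obtains the reports $m_i^\theta$ and nothing else.

*Proof.* Fix $\theta$, $P$, $W$ and all the reports. Any $\mu$ query–answer pairs of a party are uniform. Given all its queries, its $\mu+1$ answers are uniform subject to having sum $m_i^\theta$. These statements hold independently across parties. ∎

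**Lemma 2.** After splitting, the vector of group sums is uniform subject to its total being $\sum_i x_i$.

*Proof.* Regard the shares of party $i$ as a vector indexed by the groups. It is uniform on a coset of the subgroup of zero-sum vectors supported on the groups that contain $i$. The sum of these independent vectors is uniform on a coset of the sum of the subgroups. By connectivity, that sum is the whole zero-sum subgroup. ∎

Different groups use independent symbols. It is therefore enough to show that the reports for each group depend on its inputs only through their sum.

**Lemma 3.** The schemes of Sections IV-A and IV-C are PMA schemes.

*Proof.* Fix $P^{-\theta}$, and change the inputs of a group by a zero-sum vector $z$. Each of the following substitutions preserves the uniform distribution of the masks and restores every report.

- In Section IV-A, replace every $r_i$ by $r_i-z$ and every $w_k$ by $w_k+z$.
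- For a pair in Section IV-C, replace $w$ by $w-c(z_1)$.
- For a group in Section IV-C, subtract from $w_{jb}$ the codeword that encodes $z_j$ in block $b$. These codewords have zero syndrome and sum to zero over $j$, so $\sigma_b$ is unchanged. ∎

**Lemma 4.** The schemes of Section IV-B have the properties stated in Theorem 2.

*Proof.* Before shuffling, call the items with the same index ($C$ or $k$) a *tuple*. For fixed $P$ and fixed inputs, different tuples are independent.

Consider the first scheme. The map from the $M-1$ edge symbols of a tree to the $M$ signed vertex sums is a bijection onto the zero-sum vectors, as one sees by removing leaves. Hence the tuple for $C=P^{-\theta}$ is uniform subject to having sum $(\kappa,0)$. For any other $C$, at least one coordinate of such a vector is replaced by an independent uniform element, so the tuple is uniform on $\Gamma^M$.

Consider the second scheme. Each item is uniform on its own, so the tuple for $k$ is uniform unless both parties hold $k$. If both do, condition on $f_k$. The masks $\alpha_k,\beta_k,\gamma_k$ make $(y,y',b)$ uniform, so the tuple is uniform subject to (7). If there is an earlier common element, the right side of (7) is uniform, and hence so is the tuple. At the first common element, the tuple is uniform subject to $\Psi=u+u'$.

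In both schemes, therefore, all tuples are uniform except for at most one, whose distribution depends only on the sum. This exceptional tuple exists exactly when the graph is connected (first scheme) or the pair overlaps (second scheme). The shuffles put its items in independent uniform positions, so the reports do not depend on its index. This proves the privacy claims.

Every other choice of one item per list includes an item that is uniform and independent of all the others. Such a choice passes the decoder's test with probability $2^{-t}$ in the first scheme and $q^{1-t}$ in the second. The errors are thus at most $n^M2^{-t}\le\varepsilon$ and $Mn^2q^{1-t}\le\varepsilon$.

The reports have $O(n\log|\Gamma|)$ bits with $n\le2^{ME}$, and $O(n^2t\log q)$ bits with $n<E$, respectively. These give the stated downloads. ∎

**Lemma 5.** With the parameters (6), the scheme of Section IV-A has error at most $1/200$ and satisfies (3).

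*Proof.* We have $g\ge2$ and $\min(1,pM)\le gp\le3/2$. In particular, the pool fits in the universe when $C$ is large enough.

For $0\le y\le3/2$, we have $1-e^{-y}\ge y/2$. Consider a cut of a group with $j\le g/2$ parties on one side. A given element is held on both sides with probability at least
$$\frac{jp}{2}\cdot\frac{(g-j)p}{2}\ge\frac{jgp^2}{8}.$$
The pool therefore fails to connect the group with probability at most
$$\sum_{j\ge1}\big(ge^{-ngp^2/8}\big)^j\le2M^{-11}.$$
By the Chernoff bound, a party holds more than $s$ pool elements with probability at most $2^{-6np}$, and $np\ge64\ln M$. There are fewer than $M$ groups, so the total error is at most $2M^{-10}+M2^{-384\ln M}<1/200$.

There are at most $3M$ pairs consisting of a group and one of its members. Each contributes $O(s(g\log M+\log n))$ bits. Here $s=O(\log M/(gp))$ and $\log n=O(\log M+\log\frac1p)$. The total report length is
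$$O\Big(\frac{\log M}{p}\Big(M\log M+\frac Mg\log\frac1p\Big)\Big).$$
Either $g=M$, or $g\ge1/p\ge\log(1/p)$. Both cases give (3). ∎

**Lemma 6.** The combined scheme of Section IV-C has vanishing error and normalized cost $(1+O(\gamma))M/p$, as $n\to\infty$ and then $|\mathbb F|\to\infty$.

*Proof.* Fix a group. Call a block *covered* if some party holds all of it. For the analysis, assign each covered block to a uniformly chosen party that holds all of it. By symmetry, a block is assigned to a given party with probability at most $1/M$, independently across blocks. With probability tending to 1, no party receives more than $s$ blocks.

Whenever such an assignment exists, the covered blocks can be matched to distinct helper equations in which they appear. The corresponding minor is a nonzero polynomial in the $\lambda_{ilb}$. There are finitely many incidence patterns on the pool. Over a large enough field, one choice of coefficients therefore makes all these minors nonzero. The user then recovers $\sigma_b$ for every covered block.

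By (8), a block is covered, and every member holds at least $a$ of its elements, with probability at least $1-2\gamma/3$. The blocks are independent. With probability tending to 1, at least $(1-\gamma)n$ blocks have this property, and the group sum is decoded.

The number of symbols reported for the group is
$$gan+Ms\big(g(d-a)+d\big)\le(1+\gamma+o(1))(g+1)dn.$$
Since $\ell\ge((1-\gamma)^2-o(1))pdn$, all groups together have normalized cost $(1+O(\gamma))M/p$. The linking path has at most $M/g+g\le2\gamma M$ parties, so it adds $O(\gamma M/p)$. ∎

**Lemma 7.** If $G_\theta$ is disconnected, the view in a keyless PMA scheme has the same distribution for $x=0$ and $x=e_1$.

*Proof.* We adapt the cut argument of [5]. Let $U$ be the component of party 1, and take $j\notin U$. For $x\in\{0,e_1,e_j\}$, no record is held on both sides of the cut. Thus $A_U$ and $A_{U^c}$ are independent given $Q$.

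By privacy, $(Q,A_U)$ has the same distribution under $e_1$ as under $e_j$. Since $j\notin U$, this is also its distribution under $0$. Since $1\in U$, the distribution of $(Q,A_{U^c})$ is the same under $e_1$ and $0$. Conditional independence completes the proof. ∎

For the last two lemmas, fix $\theta$ and a keyless PMA scheme of error $\varepsilon\le1/4$ in the random model. Let the input $X$ be uniform on $\mathcal X^M$, where $\mathcal X$ is $\{0,1\}$ or $\mathbb F_q^L$. Write $W=(W_k)_{k\ne\theta}$ and $Z=(X,V)$. Let $B$ contain each $k\neq\theta$ with probability $p$, independently of everything else, and let $W_B=(W_k)_{k\in B}$.

From $(Q,B,W_B)$ and fresh randomness, one can compute the answers $A_i'$ that party $i$ would give with set $B$ and input $0$. Given $X$, the triple $(Q,A_i',A_{-i})$ is distributed as a genuine view in which $X_i$ has been replaced by $0$. Hence
$$\hat X_i=\mathrm{Dec}(Q,A)-\mathrm{Dec}(Q,A_i',A_{-i})\quad\text{satisfies}\quad\mathbb P(\hat X_i\ne X_i)\le2\varepsilon. \tag{9}$$
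This resembles the residual-function attack on non-interactive protocols [13]. Here, one set $B$ serves for every $i$.

**Lemma 8.** Let $\beta=h_2(2\varepsilon)+2\varepsilon\log(|\mathcal X|-1)$, where $h_2$ is the binary entropy. Then
$$\frac{H(X|V)-M\beta}{p}\le I(Z;W)\le\min\big\{D-I(X;V),\ I(V;W)+H(X|V)\big\}. \tag{10}$$
Consequently, the lower bound in (4) holds. In the setting of Theorem 3, $D\ge M/(6p)$ and (2) holds.

*Proof.* By (9) and Fano's inequality, $H(X|V,B,W_B)\le M\beta$. Therefore
$$H(X|V)-M\beta\le I(X;W_B|V,B)\le I(Z;W_B|B).$$
The next step is a form of Shearer's inequality [14]. Since the records are independent, every fixed set $B$ satisfies
$$I(Z;W_B)=\sum_{k\in B}I\big(W_k;Z,W_{B\cap[k-1]}\big)\le\sum_{k\in B}I(W_k;Z,W_{<k}).$$
Averaging over $B$ gives $I(Z;W_B|B)\le p\,I(Z;W)$. This proves the left inequality in (10).

Since $X$, $Q$ and $W$ are independent,
$$I(Z;W)=I(A;W|X,Q)\le H(A|X,Q)=H(A|Q)-I(X;V)\le D-I(X;V).$$
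Also, $I(Z;W)=I(V;W)+I(X;W|V)\le I(V;W)+H(X|V)$. This proves (10).

Privacy gives $I(X;V)\le H(\kappa)$. In the vector version, $H(\kappa)=L\log q$ and $H(X|V)=ML\log q-I(X;V)$. As $p<1$, (10) yields
$$D\ge L\log q+\frac{(M-1)L\log q-M\beta}{p}.$$
Since $\beta/(L\log q)\le h_2(2\varepsilon)+2\varepsilon\to0$, the lower bound in (4) follows.

For counts, partition the parties into pairs and triples. The sum of a pair has entropy $1.5$, and that of a triple has entropy less than $2$. Thus $H(\kappa)\le3M/4$ and $H(X|V)\ge M/4$. At $\varepsilon=1/200$, we have $\beta<0.081$. Now (10) gives $D\ge M/(6p)$. For $p\le1/2$, it also gives
$$I(V;W)\ge\frac{(1-p)H(X|V)-M\beta}{p}\ge\frac{M}{25p}.\qquad ∎$$

**Lemma 9.** In the setting of Theorem 3, $D\ge\log(1/p)/(6000p)$.

*Proof.* If $M\ge p^{-1/2}$, then $\log(1/p)\le2M$, and Lemma 8 suffices. Otherwise, the probability $\pi$ that a given element $k\neq\theta$ is held by some party satisfies $\pi\le pM<\sqrt p<1/2$.

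Let $\mathbb P_1$ be the true distribution of $(Z,B,W_B)$. Let $\mathbb P_0$ be the distribution in which $W_B$ is replaced by independent uniform records. We bound their total variation distance from both sides.

*Lower bound.* Under $\mathbb P_1$, (9) recovers $X_1$ with probability at least $0.99$. Under $\mathbb P_0$, the same rule is a randomized function of $V$. By privacy, it succeeds with probability at most
$$\mathbb E\max\Big(\frac\kappa M,1-\frac\kappa M\Big)\le\frac12+\frac1{2\sqrt M}<0.854.$$
Therefore
$$\mathrm{TV}(\mathbb P_1,\mathbb P_0)\ge0.136. \tag{11}$$

*One record.* Reveal $(Z,B)$, and then the records in $B$ in increasing order. Let $\hat W_k=W_k$ if some party holds $k$, and $\hat W_k=\bot$ otherwise. Let $1+y(w)$ be the ratio of the probability of $\hat W_k=w$ given the past to its prior probability. Put $\Delta(w)=\pi y(w)$, and write $\mathbb E_w$ for the average over a uniform record $w$.

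A record that nobody holds remains uniform. So the conditional density of $W_k$, relative to the uniform distribution, is $1+\Delta-\mathbb E_w\Delta$. Define
$$\delta_k=\mathbb E_w\min(\Delta^2,|\Delta|),$$
which is a function of the past.

For $y\ge-1$, let $\phi(y)=(1+y)\ln(1+y)-y$. Then
$$\phi(y)\ge\tfrac12|y|\ln(1+|y|)\ge\tfrac12|y|\min(1,\pi|y|)\ln(1/\pi).$$
The first inequality follows from $\ln(1+y)\ge2y/(2+y)$ when $y\ge0$, and from $\phi(y)\ge y^2/2$ when $y\le0$. The second follows from concavity of $\ln(1+\cdot)$ on $[0,1/\pi]$ and monotonicity beyond it.

The divergence of the conditional distribution of $\hat W_k$ from its prior is at least $\pi\,\mathbb E_w\phi(y)$ nats. It is therefore at least $\frac12\delta_k\log(1/\pi)$ bits.

*All records.* Let $U_k$ consist of $W_k$ and column $k$ of $P$. The $U_k$, $k\ne\theta$, are independent of each other and of $(X,Q)$. For fixed $B$, the expected divergence at step $k$ is at most $I(U_k;Z,U_{<k})$. Summed over all $k\neq\theta$, these terms give $I((U_k)_{k\neq\theta};Z)\le D$. Hence $\tau=\sum_{k\in B}\delta_k$ satisfies
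$$\mathbb E\tau\le\frac{2pD}{\log(1/\pi)}\le\frac{4pD}{\log(1/p)}. \tag{12}$$

*Upper bound.* Let $\Delta'=\min(\Delta,1/2)$. Since $\Delta\ge-\pi\geq-1/2$, the function $1+\Delta'-\mathbb E_w\Delta'$ is a density. Its total variation distance from the true conditional density is at most $\mathbb E_w(\Delta-\frac12)_+\le\delta_k$. Its divergence from uniform is at most $\mathbb E_w(\Delta')^2\le\delta_k$ nats.

Define an intermediate distribution $\mathbb P'$ as follows. Draw $(Z,B)$ as in $\mathbb P_1$. Draw each $W_k$ from the modified density as long as the running sum of the $\delta$'s, including $\delta_k$, is at most $1/50$. From then on, draw uniformly. On histories that are impossible under $\mathbb P_1$, set $\Delta=0$.

Coupling step by step, and then using Markov's inequality, gives
$$\mathrm{TV}(\mathbb P_1,\mathbb P')\le\mathbb E\tau+\mathbb P_1(\tau>1/50)\le51\,\mathbb E\tau.$$
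By the chain rule, the divergence of $\mathbb P'$ from $\mathbb P_0$ is at most $1/50$ nats. Pinsker's inequality gives $\mathrm{TV}(\mathbb P',\mathbb P_0)\le0.1$. Together with (11), these bounds give $\mathbb E\tau\ge0.036/51>1/1500$. The lemma now follows from (12). ∎
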